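# Inverted expectile regression: root-n conditional quantiles, a sharp 4/3-moment threshold, and a comparison with quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Expectile regression is often proposed as an alternative to quantile regression for studying a whole conditional distribution. We put the two on one scale by inverting the fitted expectile process into conditional quantiles, without smoothing. Consider a fixed number of bounded predictors, positive Lipschitz conditional densities and central levels. In any linear expectile model with finite variance, the inverted process is root-$n$ asymptotically Gaussian. In location–scale models it is equivalent to quantile regression weighted by the error scale. This equivalence needs only $4/3$ moments, because inversion squares the error caused by heavy tails, and the exponent $4/3$ is sharp. In these models ordinary quantile regression never has larger integrated asymptotic variance. Under finite variance, no differentiable inversion rule that is valid across linear expectile models changes this conclusion. Finally, for sparse high-dimensional models with bounded sub-Gaussian predictors and bounded conditional densities and variances, a penalized version estimates the central part of the conditional distribution at the minimax rate. In location–scale models it retains this rate under fewer moments, over an explicit range of sparsity.

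**Keywords** Bahadur representation · Expectile regression · Heavy tails · Heteroscedasticity · Penalized regression · Quantile regression

## 1 Introduction

Quantiles and expectiles each describe a distribution completely, the first by extending the median and the second by extending the mean. Their regression versions are due to Koenker and Bassett (1978) and Newey and Powell (1987). Penalized expectile regression has been developed by Gu and Zou (2016), Liao et al. (2019) and Man et al. (2024), among others.

Liao et al. (2019) offer penalized expectile regression as an alternative to penalized quantile regression for exploring an entire conditional distribution. In its favor they cite simple computation, efficiency and better detection of heteroscedasticity. Against it they cite weak interpretability and sensitivity to outliers. Such claims are hard to assess, because the two methods estimate different quantities. Their simulations pair the levels of the two methods through the error distribution, which an analyst does not know.

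A fair comparison requires converting expectiles into quantiles from the data. Efron (1991) and Yao and Tong (1996) match an expectile level to each quantile level. One matching serves all predictor values in a location–scale model, but not in general. Schulze Waltrup et al. (2015) convert a fine grid of fitted expectiles into a distribution numerically and compare the resulting quantiles with direct estimates. Ma et al. (2026) use this type of conversion for financial returns. Holzmann and Klar (2016) show that sample expectiles have slow, stable limits under heavy tails. To our knowledge, the limiting behavior of converted quantiles in linear expectile regression has not been determined.

The objective of this paper is to determine it and to use it to compare the two methods. There are four contributions. The first three assume a fixed number of bounded predictors, positive Lipschitz conditional densities and central levels.

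(i) Two extra least squares fits per level turn expectile regression into an estimator of conditional quantiles. In any linear expectile model with finite variance, this estimator is root-$n$ asymptotically Gaussian, and its curves do not cross with probability tending to one.

(ii) In location–scale models the unbounded influence of the responses cancels. The estimator is equivalent to a weighted quantile regression as soon as the errors have $4/3$ moments. No smaller exponent suffices.

(iii) The implied weights are proportional to the error scale, whereas efficient weights are inversely proportional to it. As a result, heteroscedasticity favors quantile regression. Under finite variance, the same holds for every differentiable inversion rule that is valid across linear expectile models.

(iv) In sparse high-dimensional models with bounded sub-Gaussian predictors, bounded densities and bounded conditional variances, a penalized version attains the minimax rate for the central part of the conditional distribution. The squaring of the heavy-tail error in location–scale models persists in this setting.

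Section 2 relates expectiles to quantiles in regression. Section 3 defines the estimator and gives its asymptotic properties. Section 4 treats the penalized version, and Sect. 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Expectiles and quantiles

We index expectiles by $t=2\tau-1\in(-1,1)$, where $\tau$ is the usual level. With $\operatorname{sgn}0=-1$, let
$$\rho_t(v)=\tfrac12(1+t\operatorname{sgn}v)v^2,\qquad \psi_t(v)=\rho_t'(v)=v+t|v|.$$
The expectile of an integrable variable $Y$ is the solution $e$ of $\mathrm E\psi_t(Y-e)=0$.

Let the predictor $x$ take values in a set $\mathcal X$ that spans $\mathbb R^p$. For each $x\in\mathcal X$, suppose that the response is integrable, with distribution function $F(\cdot|x)$, quantile function $q(\cdot|x)$ and density $f(\cdot|x)\le M$. The *linear expectile model* states that its expectile is $x^T\beta(t)$ for all $t$ and $x$. Write
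$$F_t(x)=F(x^T\beta(t)|x),\qquad f_t(x)=f(x^T\beta(t)|x),\qquad D(v|x)=\mathrm E(|y-v|\mid x).$$

The expectile equation reads $x^T\beta(t)=x^T\beta(0)+tD(x^T\beta(t)|x)$. Hence $D(x^T\beta(t)|x)=x^Ta(t)$ for a vector $a(t)$; at $t=0$ this follows by continuity. Expectile curves of continuous distributions are continuously differentiable (Holzmann and Klar 2016, Proposition 1), so we may define
$$b=\beta',\qquad u=(a'+b)/2 .$$
Since $\partial_vD=2F-1$, differentiation gives
$$F_t(x)=\frac{x^Tu(t)}{x^Tb(t)},\qquad \{1+t-2tF_t(x)\}\,x^Tb(t)=x^Ta(t).\tag{1}$$
This is the regression form of the inversion formula of Newey and Powell (1987, Theorem 1); see also Jones (1994). Because $D\ge1/(4M)$, we have $x^Tb(t)\ge1/(8M)$.

With $\epsilon_t=y-x^T\beta(t)$, the relations (1) become
$$\mathrm E\{(1+t\operatorname{sgn}\epsilon_t)x^Tb(t)-|\epsilon_t|\mid x\}=0,\qquad \mathrm E\{I(\epsilon_t\le0)x^Tb(t)-x^Tu(t)\mid x\}=0.\tag{2}$$
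Thus $b(t)$ and $u(t)$ are themselves regression coefficients.

An important special case is the location–scale model
$$y=x^T\mu+\sigma(x)\varepsilon,\qquad \sigma(x)=x^T\gamma>0,\tag{3}$$
where $\varepsilon$ is independent of $x$, with distribution function $G$, density $g$, quantiles $\xi_\alpha$ and expectiles $e_0(t)$. Here both quantiles and expectiles are linear in $x$, so the two methods can be compared. Moreover,
$$F_t(x)=G(e_0(t))\quad\text{and}\quad f_t(x)\,x^Tb(t)=g(e_0(t))e_0'(t)\quad\text{do not depend on }x.\tag{4}$$

## 3 Inverted expectile regression

Let $\mathbb E_n$ denote the average over a sample $(x_i,y_i)$, $i=1,\dots,n$, and let $\hat\Sigma=\mathbb E_nxx^T$. Fix $T=[-t_0,t_0]$ with $0<t_0<1$. Let $\hat\beta(t)$ minimize $\mathbb E_n\rho_t(y-x^T\beta)$, and put $\hat\epsilon_t=y-x^T\hat\beta(t)$. Following (2), define
$$\hat b(t)=\{\mathbb E_n(1+t\operatorname{sgn}\hat\epsilon_t)xx^T\}^{-1}\mathbb E_nx|\hat\epsilon_t|,\qquad \hat u(t)=\hat\Sigma^{-1}\mathbb E_n\{xI(\hat\epsilon_t\le0)x^T\hat b(t)\}.$$
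The estimated probability below the fitted plane is $\hat F_t(x)=x^T\hat u(t)/x^T\hat b(t)$. The *inverted expectile regression* estimator is
$$\hat q(\alpha|x)=x^T\hat\beta(\hat t),\qquad \hat t=\inf\{t\in T:\hat F_t(x)\ge\alpha\},\tag{5}$$
with $\inf\emptyset=t_0$. No bandwidth is involved.

The vectors $\hat b$ and $\hat u$ are derivatives of the expectile fit. Let $\hat a(t)=\hat\Sigma^{-1}\mathbb E_nx|\hat\epsilon_t|$. The normal equations give $\hat\beta(t)=\hat\beta(0)+t\hat a(t)$, and strong convexity makes $\hat\beta$ Lipschitz on $T$. A Lipschitz residual has derivative zero almost everywhere on its zero set. Differentiating the normal equations and $\hat a$ therefore yields
$$\hat\beta'=\hat b,\qquad \hat a'=2\hat u-\hat b\qquad\text{almost everywhere}.\tag{6}$$

Whenever all $x_i^T\hat b(t)$ are nonzero, the definition of $\hat u$ also gives the exact identity
$$\mathbb E_n\big[x\,\{x^T\hat b(t)\}\{\hat F_t(x)-I(y\le x^T\hat\beta(t))\}\big]=0 .$$
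This has the form of a quantile regression equation with weights $x^T\hat b(t)$.

### 3.1 Asymptotic properties

In this section $p$ is fixed.

**Condition 1:** The observations are independent and identically distributed and follow a linear expectile model. The set $\mathcal X$ is compact, and $\Sigma=\mathrm Exx^T$ is positive definite.

**Condition 2:** The density $f(v|x)$ is bounded and Lipschitz in $v$, uniformly in $x$. It is bounded away from zero on $J\times\mathcal X$ for every compact interval $J$.

**Condition 3:** The quantile levels range over a compact set $\mathcal A$ with $\sup_xF_{-t_0}(x)<\min\mathcal A$ and $\max\mathcal A<\inf_xF_{t_0}(x)$.

These conditions imply $\mathrm E|y|<\infty$. Let $t_{\alpha,x}$ solve $F_t(x)=\alpha$. Suppressing the argument of $b(t)$, define
$$H_t=\mathrm E\{1+t-2tF_t(x)\}xx^T,\qquad J_t=\mathrm E\{2F_t(x)-1+2tf_t(x)x^Tb\}xx^T,$$
$$\theta_t^*=H_t^{-1}\mathbb E_nx\psi_t(\epsilon_t),\qquad \eta_t^*=H_t^{-1}\big[\mathbb E_nx\{|\epsilon_t|-(1+t\operatorname{sgn}\epsilon_t)x^Tb\}+J_t\theta_t^*\big],$$
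$$N_t=\mathbb E_nx(x^Tb)\{I(\epsilon_t\le0)-F_t(x)\},\qquad W_t(x)=F_t(x)\,x^T\eta_t^*+f_t(x)(x^Tb)\,x^T\theta_t^* .$$
Let $\Pi$ be the population least squares projection onto linear functions of $x$.

**Theorem 1** (Bahadur representation). *Assume Conditions 1–3. With probability tending to one, $\hat q(\alpha|x)$ is nondecreasing in $\alpha$ for all $x\in\mathcal X$. If $\mathrm Ey^2<\infty$, then, uniformly on $\mathcal A\times\mathcal X$ and with $t=t_{\alpha,x}$,*
$$\hat q(\alpha|x)-q(\alpha|x)=\frac{(W_t-\Pi W_t)(x)-x^T\Sigma^{-1}N_t}{f_t(x)\,x^Tb(t)}+o_p(n^{-1/2}).$$
*Moreover, $\sqrt n(\hat q-q)$ converges weakly in $\ell^\infty(\mathcal A\times\mathcal X)$ to a centered Gaussian process.*

The unbounded influence of the responses enters only through $W_t-\Pi W_t$. By (4), this term vanishes in model (3). The next theorem shows how far the cancellation goes.

**Theorem 2** (The $4/3$-moment threshold).

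*(a) Assume Conditions 1–3 and model (3), with $\mathrm E|\varepsilon|^\kappa<\infty$ for some $\kappa\in[1,2)$. Uniformly on $\mathcal A\times\mathcal X$,*
$$\hat q(\alpha|x)-q(\alpha|x)=\frac{x^T\Sigma^{-1}}{g(\xi_\alpha)}\,\frac1n\sum_{i=1}^n\sigma(x_i)x_i\{\alpha-I(\varepsilon_i\le\xi_\alpha)\}+o_p\big(n^{-1/2}+n^{-2(1-1/\kappa)}\big).\tag{7}$$
*In particular, the remainder is $o_p(n^{-1/2})$ if $\mathrm E|\varepsilon|^{4/3}<\infty$.*

*(b) For every $\kappa\in(1,4/3)$, there is a homoscedastic model (3) that satisfies Conditions 1–3 and has all moments of order below $\kappa$, in which, for some $\alpha$ and $x$,*
$$n^{2(1-1/\kappa)}\{\hat q(\alpha|x)-q(\alpha|x)\}\xrightarrow{\mathcal L}-S^2 .$$
*Here $S$ is a nondegenerate symmetric $\kappa$-stable variable. Since $2(1-1/\kappa)<1/2$, the estimator is not root-$n$ consistent.*

**Remark 1** For errors with tail index $\kappa\in(4/3,2)$, sample expectiles converge only at rate $n^{-(1-1/\kappa)}$ and have a stable limit (Holzmann and Klar 2016). The inverted regression quantiles converge at rate $n^{-1/2}$, with a Gaussian limit and a bounded influence function. No observation has been trimmed or downweighted. The mechanism resembles Neyman orthogonality (Chernozhukov et al. 2018): an error in the fitted plane produces a matching error in its estimated level.

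### 3.2 Comparison with quantile regression

Let $\hat\beta_Q(\alpha)$ be the ordinary regression quantile, and let $\Gamma=\mathrm E\{xx^T/\sigma(x)\}$. In model (3), under our conditions, it is known that
$$\hat\beta_Q(\alpha)-\mu-\gamma\xi_\alpha=\frac{\Gamma^{-1}}{g(\xi_\alpha)}\mathbb E_nx\{\alpha-I(\varepsilon\le\xi_\alpha)\}+o_p(n^{-1/2})\tag{8}$$
uniformly on $\mathcal A$ (Koenker and Zhao 1994; Angrist et al. 2006, Theorem 3 and its proof). Applying (8) to the data $(\sigma(x_i)x_i,\sigma(x_i)y_i)$ reproduces the leading term of (7). Inverted expectile regression is therefore equivalent to quantile regression with weights $\sigma(x_i)$. The efficient weights are $1/\sigma(x_i)$ (Koenker and Zhao 1994).

Apart from the common factor $\alpha(1-\alpha)/g(\xi_\alpha)^2$, the asymptotic variances at $x$ are $x^TV_Ex$ and $x^TV_Qx$, where
$$V_E=\Sigma^{-1}\mathrm E\{\sigma(x)^2xx^T\}\Sigma^{-1},\qquad V_Q=\Gamma^{-1}\Sigma\Gamma^{-1}.$$

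**Theorem 3** (Efficiency). *Assume Conditions 1–3 and model (3), with $\mathrm E|\varepsilon|^{4/3}<\infty$.*

*(a) If $\sigma$ is constant, then $\sup_{\mathcal A\times\mathcal X}|\hat q(\alpha|x)-x^T\hat\beta_Q(\alpha)|=o_p(n^{-1/2})$.*

*(b) Each ordered eigenvalue of $\Sigma^{1/2}V_E\Sigma^{1/2}$ is at least the corresponding eigenvalue of $\Sigma^{1/2}V_Q\Sigma^{1/2}$. Consequently,*
$$\mathrm E(x^TV_Ex)\ge\mathrm E(x^TV_Qx).$$
*Equality holds if and only if $\sigma(x)x$ is almost surely linear in $x$. If $x=(1,z^T)^T$ and $z$ has a Lebesgue density, equality holds only for constant $\sigma$.*

**Remark 2** Part (a) persists under contiguous alternatives. A test of heteroscedasticity that is a continuous functional of the normalized quantile curves thus has the same limiting statistic under either method. The loss in (b) can be large. For a centered predictor independent of the others and absent from $\sigma$, the variance ratio is $\mathrm E\sigma^2\,(\mathrm E\sigma^{-1})^2$. If $\sigma$ is uniform on $(c,c+1)$, this is about $1.12$ at $c=1$ and $2.55$ at $c=0.1$, and it diverges as $c\to0$.

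One may ask whether another inversion would do better. The expectile process on $T$ is described by the pair $(\beta(0),a)$. Let $\mathcal B$ be the space of pairs $(v,h)$, with $v\in\mathbb R^p$ and $h:T\to\mathbb R^p$ Lipschitz, normed by $\|v\|+\sup\|h\|+\operatorname{Lip}(h)$. Let $\mathcal B_0$ be the subspace in which $h$ is continuously differentiable.

**Theorem 4** (Uniqueness of the inversion). *Assume Conditions 1–3 and $\mathrm Ey^2<\infty$, and fix $(\alpha,x)\in\mathcal A\times\mathcal X$. Let $\Phi:\mathcal B\to\mathbb R$ be Hadamard differentiable at the true pair, tangentially to $\mathcal B_0$. Suppose that $\Phi$ returns $q(\alpha|x)$ in every linear expectile model on $\mathcal X$ that has continuous positive densities and whose pair is near the true one. Then*
$$\Phi(\hat\beta(0),\hat a)=\hat q(\alpha|x)+o_p(n^{-1/2}).$$

## 4 Penalized inverted expectile regression

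We now allow $p$ to exceed $n$. The set of relevant predictors may change with the level.

**Condition 4:** The observations are independent and identically distributed and follow a linear expectile model in which every $\beta(t)$ has at most $s\ge1$ nonzero entries. For some $M\ge1$ and $\kappa\in(1,2]$:

- $\|x\|_\infty\le M$, $\lambda_{\min}(\Sigma)\ge1/M$, and $\mathrm E\exp\{(v^Tx)^2/M\}\le2$ for all unit vectors $v$;
- $f\le M$ and $\mathrm E\{|y-x^T\beta(0)|^\kappa\mid x\}\le M$.

Put $L=\log(pn)$ and
$$r_n=(sL/n)^{1/2},\qquad m_n=s^{1/2}(L/n)^{1-1/\kappa}.$$
The first is the usual sparse rate. The second is the rate familiar from mean regression with $\kappa$ moments (Sun et al. 2020).

### 4.1 Computational algorithm

Take three independent blocks of $n$ observations, with averages $\mathbb E_n^{(1)},\mathbb E_n^{(2)},\mathbb E_n^{(3)}$. Let $\lambda_1=C_\lambda(L/n)^{1-1/\kappa}$ and $\lambda_2=C_\lambda(L/n)^{1/2}$. At each of $K=\lceil1/m_n\rceil+1$ equally spaced levels $-t_0=t_{(1)}<\dots<t_{(K)}=t_0$, perform three steps.

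1. Minimize $\mathbb E_n^{(1)}\rho_t(y-x^T\beta)+\lambda_1\|\beta\|_1$. Set entries of size at most $\lambda_1$ to zero, and call the result $\hat\beta(t)$.
2. Minimize $\mathbb E_n^{(2)}\{\tfrac12(1+t\operatorname{sgn}\hat\epsilon_t)(x^Tb)^2-|\hat\epsilon_t|x^Tb\}+\lambda_1\|b\|_1$. Threshold in the same way to obtain $\hat b(t)$.
3. Minimize $\tfrac12\mathbb E_n^{(3)}\{I(\hat\epsilon_t\le0)x^T\hat b(t)-x^Tu\}^2+\lambda_2\|u\|_1$ to obtain $\hat u(t)$.

Let $\hat F_t(x)$ be the ratio $x^T\hat u(t)/x^T\hat b(t)$ clipped to $[0,1]$, or zero if the denominator is not positive. For a given $x$, sort the fitted values $x^T\hat\beta(t_{(k)})$ into $v_1\le\dots\le v_K$. Separately sort the levels $\hat F_{t_{(k)}}(x)$ into $\pi_1\le\dots\le\pi_K$, as in Chernozhukov et al. (2009). Let $\hat F(\cdot|x)$ interpolate the points $(v_k,\pi_k)$ linearly and be constant outside $[v_1,v_K]$.

### 4.2 Error bounds

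For an independent predictor $x$, define the loss
$$\mathcal R(\hat F)=\mathrm E_x\int_{x^T\beta(-t_0)}^{x^T\beta(t_0)}|\hat F(v|x)-F(v|x)|\,dv .$$

**Theorem 5** (Rates). *Assume Condition 4 and fix $\delta>0$. Let $C_\lambda$ be a sufficiently large constant. There are $c,C>0$, depending only on $(\delta,C_\lambda,M,t_0,\kappa)$, such that the following hold when $m_n\le c$.*

*(a) With probability at least $1-\delta$, $\mathcal R(\hat F)\le Cm_n$.*

*(b) If model (3) holds and $f(\cdot|x)$ is $M$-Lipschitz, then $\mathcal R(\hat F)\le C(r_n+m_n^2)$ with probability at least $1-\delta$.*

*(c) Suppose that $p\ge n$, $2\le s\le p^{1/2}$, and $M$ exceeds an absolute constant. Every estimator has loss at least $cr_n$ with probability at least $1/2$ in some model covered by (b).*

In the range of (c), the procedure is minimax rate optimal when $\kappa=2$. In location–scale models it remains optimal for $4/3<\kappa<2$, provided that $s\lesssim(n/L)^{3-4/\kappa}$.

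## 5 Discussion

Under the stated conditions, inversion changes both sides of the balance drawn by Liao et al. (2019). Expectile regression acquires the interpretation of quantile regression. In location–scale models it also acquires a bounded influence function, although it still needs $4/3$ moments. It gains no efficiency, and under heteroscedasticity it generally loses some. If $\sigma$ is known, dividing the data by $\sigma(x_i)$ and applying Theorem 3(a) recovers efficiently weighted quantile regression.

The results have limits. They concern central levels and bounded predictors. Theorem 3 orders eigenvalues and integrated variances, not the variance of every contrast. Theorem 4 does not cover methods that rely on the location–scale structure, such as matching a single level, and those methods can be more efficient when the structure holds. The tuning in Sect. 4 uses $\kappa$, and its grid uses $s$. Adaptive tuning, extreme levels and finite-sample performance are left for future work.

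## Appendix: Proofs of theorems

Write $\theta_t=\hat\beta(t)-\beta(t)$, $\eta_t=\hat b(t)-b(t)$ and $\mathbb D_n=\mathbb E_n-\mathrm E$. In expectations, estimated coefficients are held fixed. We omit the argument $t$ where possible. Define
$$\Lambda_t(x)=x^T\hat b\;F(x^T\hat\beta|x),\qquad \Delta_t(x)=F(x^T\hat\beta|x)-\hat F_t(x).$$
Direct expansion gives
$$\Lambda_t=F_t\,x^T\hat b+f_t(x^Tb)\,x^T\theta_t+R_t,\tag{9}$$
$$R_t=x^Tb\,\{F(x^T\hat\beta|x)-F_t-f_t\,x^T\theta_t\}+x^T\eta_t\,\{F(x^T\hat\beta|x)-F_t\}.$$
If $f$ is bounded and Lipschitz and $x^Tb$ is bounded, then
$$|R_t|\le C\{(x^T\theta_t)^2+|x^T\theta_t||x^T\eta_t|\}.\tag{10}$$

### A preliminary lemma

Let $\nu_n=n^{-1/2}+\|\mathbb D_nxy\|+\|\mathbb D_nx|y|\|$, which is $o_p(1)$ by the law of large numbers. Let $\Pi_n$ be the sample least squares projection onto linear functions. With probability tending to one, $\Pi_n$ is bounded by a constant in the supremum norm on $\mathcal X$.

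**Lemma 1** *Under Conditions 1–3, the following hold uniformly in $t\in T$, $x\in\mathcal X$ and $\alpha\in\mathcal A$.*

*(a) $\theta_t=\theta_t^*+o_p(\nu_n)$ and $\eta_t=\eta_t^*+o_p(\nu_n)$, and both are $O_p(\nu_n)$.*

*(b) $x^T\hat b\,\Delta_t(x)=(\Lambda_t-\Pi_n\Lambda_t)(x)-x^T\Sigma^{-1}N_t+o_p(n^{-1/2})$.*

*(c) There are constants $\delta_n\to0$ such that, with probability tending to one, $F(\hat q|x)-\alpha$ lies between the infimum and supremum of $\Delta_t(x)$ over $|t-t_{\alpha,x}|\le\delta_n$. Also,*
$$\hat q-q=\frac{F(\hat q|x)-\alpha}{f(q|x)}+O_p\big(\{F(\hat q|x)-\alpha\}^2\big).$$

*Proof* For $\beta$ in a bounded set, consider the entries of
$$x(|y-x^T\beta|-|y|),\qquad xx^TF(x^T\beta|x),\qquad xx^TI(y\le x^T\beta).$$
These functions are bounded. The first two families are Lipschitz in $\beta$, and the third is a VC class multiplied by fixed bounded functions. All are therefore Donsker (van der Vaart 1998, Chap. 19). They are also $L_2$-continuous in $\beta$, since $f$ is bounded. Hence their centered averages are $O_p(n^{-1/2})$, and they change by $o_p(n^{-1/2})$ when $\beta$ changes by $o_p(1)$. We call this property equicontinuity.

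(a) After $xy$ and $tx|y|$ are subtracted from $x\psi_t(\epsilon_t)$, the remainder belongs to a bounded Donsker class. Thus $\theta_t^*=O_p(\nu_n)$, and likewise $\eta_t^*=O_p(\nu_n)$. The empirical loss is strongly convex with modulus $(1-t_0)\lambda_{\min}(\hat\Sigma)$, so $\theta_t=O_p(\nu_n)$. Equicontinuity now gives
$$0=\mathbb E_nx\psi_t(\hat\epsilon_t)=\mathbb E_nx\psi_t(\epsilon_t)-H_t\theta_t+O_p(\|\theta_t\|^2)+o_p(n^{-1/2}).$$
Since $H_t\succeq(1-t_0)\Sigma$, the expansion of $\theta_t$ follows.

Next let $\phi_t(\beta)=x[|y-x^T\beta|-\{1+t\operatorname{sgn}(y-x^T\beta)\}x^Tb(t)]$. By the definition of $\hat b$,
$$\{\mathbb E_n(1+t\operatorname{sgn}\hat\epsilon_t)xx^T\}\,\eta_t=\mathbb E_n\phi_t(\hat\beta).$$
The matrix on the left is $H_t+o_p(1)$. The function $\mathrm E\phi_t$ vanishes at $\beta(t)$ by (2). Its derivative is Lipschitz and equals $J_t$ there. By equicontinuity, the right side is $\mathbb E_n\phi_t(\beta(t))+J_t\theta_t+o_p(\nu_n)$. This proves (a).

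(b) We have
$$\hat\Sigma\hat u=\mathbb E_nx\Lambda_t+\mathbb E_n\big[xx^T\{I(y\le x^T\hat\beta)-F(x^T\hat\beta|x)\}\big]\hat b .$$
The expression in square brackets has mean zero for every fixed coefficient vector. By equicontinuity and (a), the last term is $N_t+o_p(n^{-1/2})$. Hence
$$x^T\hat u=\Pi_n\Lambda_t(x)+x^T\Sigma^{-1}N_t+o_p(n^{-1/2}).\tag{11}$$
Subtracting this from $\Lambda_t(x)$ proves (b).

(c) By (1) and (a), $\Lambda_t=x^Tu+o_p(1)$, and $x^T\hat b$ is bounded away from zero with probability tending to one. Thus (11) gives $\hat F_t(x)=F_t(x)+o_p(1)$. The derivative $\partial_tF_t=f_t\,x^Tb$ is bounded away from zero. By Condition 3, $\hat t-t_{\alpha,x}=o_p(1)$ uniformly, and $\hat t$ is interior to $T$ with probability tending to one.

Every neighborhood of $\hat t$ then contains points with $\hat F_t(x)<\alpha$ and points with $\hat F_t(x)\ge\alpha$. The map $t\mapsto F(x^T\hat\beta(t)|x)$ is continuous. Taking limits along both kinds of points proves the first assertion. The second is Taylor's formula, using Condition 2. □

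### Proof of Theorem 1

With probability tending to one, $x^T\hat b(t)>0$ on $T\times\mathcal X$. By (6), $x^T\hat\beta(t)$ is then increasing in $t$. Since $\hat t$ is nondecreasing in $\alpha$, so is $\hat q$.

If $\mathrm Ey^2<\infty$, then $\nu_n=O_p(n^{-1/2})$. The central limit theorem and the Donsker classes in Lemma 1 show that $\sqrt n(\theta^*,\eta^*,N)$ converges weakly on $T$ to a centered Gaussian process with continuous paths.

By (1), (9), (10) and Lemma 1(a), $\Lambda_t=x^Tu+W_t+o_p(n^{-1/2})$. The functions $F_t(x)$ and $f_t(x)x^Tb(t)$ are bounded and Lipschitz in $t$, uniformly in $x$. The uniform law of large numbers therefore gives $(\Pi_n-\Pi)W_t=o_p(n^{-1/2})$. Lemma 1(b) yields
$$\Delta_t(x)=\frac{(W_t-\Pi W_t)(x)-x^T\Sigma^{-1}N_t}{x^Tb(t)}+o_p(n^{-1/2}).$$
After multiplication by $\sqrt n$, the leading term is asymptotically equicontinuous in $t$, uniformly in $x$. Lemma 1(c) proves the representation. Its leading term is a bounded linear image of $(\theta^*,\eta^*,N)$, which proves weak convergence. □

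### Proof of Theorem 2

(a) By (4), the first two terms on the right of (9) are linear in $x$. Hence
$$\Lambda_t-\Pi_n\Lambda_t=R_t-\Pi_nR_t=O_p(\nu_n^2).$$
Also $x^Tb=\sigma(x)e_0'(t)$, and
$$N_t=e_0'(t)\,\mathbb E_n\sigma(x)x\{I(\varepsilon\le e_0(t))-G(e_0(t))\}.$$
Lemma 1(b) gives
$$\Delta_t(x)=\frac{x^T\Sigma^{-1}}{\sigma(x)}\mathbb E_n\big[\sigma(x)x\{G(e_0(t))-I(\varepsilon\le e_0(t))\}\big]+O_p(\nu_n^2)+o_p(n^{-1/2}).$$
We have $e_0(t_{\alpha,x})=\xi_\alpha$ and $f(q|x)=g(\xi_\alpha)/\sigma(x)$. Lemma 1(c) and equicontinuity yield (7) with remainder $O_p(\nu_n^2)+o_p(n^{-1/2})$. Finally, $\nu_n=o_p(n^{-(1-1/\kappa)})$ by the Marcinkiewicz–Zygmund strong law.

(b) Let $x=(1,z)^T$, with $z$ uniform on $[-1,1]$, and let $y=\varepsilon$ be independent of $z$. Choose a positive Lipschitz density $g$ with mean zero that equals a constant $g_0$ near zero, has an exponential left tail, and is proportional to $v^{-1-\kappa}$ for large $v$. Take $\mathcal A=\{\alpha\}$ with $\alpha=G(0)$, so that $t_{\alpha,x}=0$. We evaluate the estimator at $z=0$.

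Put $w_n=n^{1/\kappa-1}$ and $U=\mathbb D_n(x\varepsilon_+)$. By the stable limit theorem, $U=O_p(w_n)$, and $U_2/w_n$ converges to a nondegenerate symmetric $\kappa$-stable law. The left tail contributes only $O_p(n^{-1/2})$, so $\nu_n=O_p(w_n)$ and
$$\mathbb E_nx\psi_t(\epsilon_t)=(1+t)U+O_p(n^{-1/2}),\qquad \mathbb E_n\phi_t(\beta(t))=U+O_p(n^{-1/2}).$$
Here $H_0=\Sigma=\operatorname{diag}(1,1/3)$ and $J_0=(2\alpha-1)\Sigma$. By Lemma 1(a), uniformly for $|t|\le\delta_n$, the slope components satisfy
$$\theta_{t,2}=3U_2+o_p(w_n),\qquad \eta_{t,2}=6\alpha U_2+o_p(w_n).$$

With probability tending to one, all fitted values at these levels lie where $g=g_0$. Then
$$\Lambda_t=\{e_0'(t)+x^T\eta_t\}\{G(e_0(t))+g_0x^T\theta_t\}$$
exactly, and so
$$\Lambda_t-\Pi_n\Lambda_t=g_0\theta_{t,2}\eta_{t,2}(z^2-\Pi_nz^2).$$
At $z=0$, the last factor tends to $-1/3$. Moreover, $x^T\hat b\to e_0'(0)=\mathrm E|\varepsilon|$ in probability, and $n^{-1/2}=o(w_n^2)$ because $\kappa<4/3$. Lemma 1(b) and (c) give
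$$\hat q-q=-\frac{6\alpha}{\mathrm E|\varepsilon|}U_2^2+o_p(w_n^2),$$
which proves (b). □

### Proof of Theorem 3

Part (a) follows from (7) and (8).

For (b), change coordinates so that $\Sigma=I$, and let $B=\mathrm E\sigma xx^T$. We use two matrix inequalities of Kadison–Choi type (Choi 1974), which have direct proofs here. First,
$$V_E-B^2=\mathrm E(\sigma x-Bx)(\sigma x-Bx)^T\succeq0 .$$
Second, the second moment matrix of $(\sigma^{1/2}x^T,\sigma^{-1/2}x^T)^T$ is $\begin{pmatrix}B&I\\I&\Gamma\end{pmatrix}\succeq0$, so $B\succeq\Gamma^{-1}$. Monotonicity of ordered eigenvalues gives
$$\lambda_j(V_E)\ge\lambda_j(B)^2\ge\lambda_j(\Gamma^{-1})^2=\lambda_j(V_Q).$$
Summing over $j$ proves the integrated inequality.

Equality forces $\operatorname{tr}(V_E-B^2)=0$, that is, $\sigma x=Bx$ almost surely. Conversely, if $\sigma x$ is linear, it equals its projection $Bx$. Then $V_E=B^2$ and $B\Gamma=I$, so $V_Q=V_E$.

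Finally, return to the original coordinates and suppose that $z$ has a density. The polynomial $\sigma(x)z_j$ can be linear almost surely only if the coefficient of $z_j$ in $\sigma$ is zero. □

### Proof of Theorem 4

Let $\zeta_t=\hat u(t)-u(t)$. By (11) and the proof of Theorem 1, $\sqrt n(\theta,\eta,\zeta)$ converges weakly to a process with continuous paths. Linearizing the ratio $\hat F_t$ and using Lemma 1(c), we obtain, at $t=t_{\alpha,x}$,
$$\hat q-q=x^T\theta_t-\frac{x^T\zeta_t-F_t(x)x^T\eta_t}{f_t(x)x^Tb(t)}+o_p(n^{-1/2}).\tag{12}$$

By (6), the function $h=\hat a-a$ satisfies
$$h(t)=\eta_0+\int_0^t(2\zeta-\eta),\qquad \theta_t=\theta_0+th(t)=\theta_0+\int_0^t\eta .$$
Thus $\sqrt n(\theta_0,h)$ converges in $\mathcal B$ to an element $Z$ of $\mathcal B_0$, and these linear relations pass to the limit. For $(v,h)\in\mathcal B_0$, let $\ell(v,h)$ be the leading term of (12) evaluated at
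$$\theta_t=v+th,\qquad \eta_t=h+th',\qquad \zeta_t=(\eta_t+h')/2.\tag{13}$$
The functional $\ell$ is continuous and linear, and $\sqrt n(\hat q-q)$ converges jointly with $\sqrt n(\theta_0,h)$, with limit $\ell(Z)$. By the delta method (van der Vaart 1998, Theorem 20.8), it suffices to show that $\Phi'=\ell$ on $\mathcal B_0$. By density, we may take $h$ to be the restriction of a smooth function with compact support in $(-1,1)$.

Using (13), let
$$(\beta_\omega,a_\omega,b_\omega,u_\omega)=(\beta,a,b,u)+\omega(\theta,h,\eta,\zeta).$$
By (1) and Condition 2, $b$ and $u$ are continuously differentiable. On the support of $h$, for small $|\omega|$ and uniformly in $x$, we have $x^Tb_\omega>0$ and
$$\partial_t\big(x^Tu_\omega/x^Tb_\omega\big)=f_t(x)x^Tb+O(\omega)>0 .$$
Therefore
$$F^\omega(x^T\beta_\omega(t)|x)=x^Tu_\omega(t)/x^Tb_\omega(t)$$
defines a distribution function with a continuous positive density. Outside a compact set it equals $F(\cdot-\omega x^Tv|x)$.

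We check that its expectiles are $x^T\beta_\omega(t)$. Define $D^\omega$ by $D^\omega(x^T\beta_\omega(t))=x^Ta_\omega(t)$. Its derivative is $2F^\omega-1$, so it differs from the mean absolute deviation function of $F^\omega$ by a constant. The former is asymptotic to $|\cdot-x^T\beta_\omega(0)|$ at both ends of the line. The latter is asymptotic to $|\cdot-\bar y|$, where $\bar y$ is the mean of $F^\omega$. Comparing the two ends shows that the constant is zero and that $\bar y=x^T\beta_\omega(0)$. The relation $\beta_\omega(t)=\beta_\omega(0)+ta_\omega(t)$ is then the expectile equation.

Thus $F^\omega$ is a linear expectile model with pair $(\beta(0),a)+\omega(v,h)$, and $\Phi$ returns its $\alpha$-quantile. Implicit differentiation of $x^Tu_\omega(t)/x^Tb_\omega(t)=\alpha$ shows that this quantile has derivative $\ell(v,h)$ at $\omega=0$. Hence $\Phi'(v,h)=\ell(v,h)$. □

### Proof of Theorem 5

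We write $\lesssim$ for inequalities up to permitted constants, and $\|\cdot\|_{L_2}$ for the norm under the law of $x$. A small $m_n$ implies that $n$ is large, $r_n\le m_n$ and $\lambda_2\le\lambda_1$.

Since $D$ is 1-Lipschitz, $x^Ta(t)\le M/(1-t_0)$ on $T$. By (1), the quantities $x^T\{\beta(t)-\beta(0)\}$, $x^Tb$ and $x^Tu$ are bounded. Hence $\|b\|_2$ and $\|u\|_2$ are bounded. Both vectors are $O(s)$-sparse, being limits of linear combinations of boundedly many vectors $\beta(t)$.

*A deterministic bound.* With probability at least $1-Ce^{-cn}$, each block satisfies
$$\mathbb E_n(x^Td)^2\ge c\|d\|_2^2-C(L/n)\|d\|_1^2\qquad\text{for all }d.\tag{14}$$
This is the sub-Gaussian restricted eigenvalue bound of Loh and Wainwright (2012, Lemma 1). It applies to uncentered predictors after multiplication by independent random signs.

Consider one of the three penalized problems, with penalty level $\lambda$. Let $v^\circ$ be an $O(s)$-sparse vector at which the gradient of the loss is $Z+B$, with $\|Z\|_\infty\le\lambda/2$. Let $d$ be the minimizer minus $v^\circ$. The usual basic inequality (Bickel et al. 2009) gives
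$$\frac{1-t_0}2\,\mathbb E_n(x^Td)^2+\frac\lambda2\|d\|_1\le(C\sqrt s\lambda+\|B\|_2)\|d\|_2 .$$
In particular, $\|d\|_1\le C(\sqrt s+\|B\|_2/\lambda)\|d\|_2$. If $(s+\|B\|_2^2/\lambda^2)L/n$ is small, then (14) yields
$$\|d\|_2\le C(\sqrt s\lambda+\|B\|_2).\tag{15}$$
In each application below, this smallness follows from $m_n\le c$.

If $\|d\|_2\le C\sqrt s\lambda$, thresholding at $\lambda$ preserves that order of error. It also leaves only $O(s)$ entries, because each surviving entry outside the support of $v^\circ$ contributes at least $\lambda^2$ to $\|d\|_2^2$.

*The random part of the gradients.* Condition on the earlier blocks, and let $B$ be the mean of the gradient and $Z$ its centered part. Put $\epsilon_0=y-x^T\beta(0)$, and truncate it at $Q=(n/L)^{1/\kappa}$. Bernstein's maximal inequality for the truncated part and a first moment bound for the rest give
$$\mathrm E\|\mathbb D_nx\epsilon_0\|_\infty+\mathrm E\|\mathbb D_nx|\epsilon_0|\|_\infty\le C\{(Q^{2-\kappa}L/n)^{1/2}+QL/n+Q^{1-\kappa}\}\le C(L/n)^{1-1/\kappa}.$$
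These are the only heavy-tailed terms. They occur only in Steps 1 and 2, and the two averages do not depend on the level.

The remaining summands are $x_j$ times one of the following:

- $\psi_t(\epsilon_t)-\epsilon_0-t|\epsilon_0|$, in Step 1;
- $(1+t\operatorname{sgn}\hat\epsilon_t)x^Tb-|\hat\epsilon_t|+|\epsilon_0|$, in Step 2;
- $x^Tu^\circ-I(\hat\epsilon_t\le0)x^T\hat b$, in Step 3, with $u^\circ$ specified below.

Their sub-Gaussian norms are bounded once the errors from the earlier steps are at most one. A union bound over coordinates and levels bounds their centered averages by $C(L/n)^{1/2}$. Together with Markov's inequality, this shows that for large $C_\lambda$ all required bounds $\|Z\|_\infty\le\lambda/2$, and (14), hold with probability at least $1-\delta$. We work on this event.

*The three steps.* In Step 1, take $v^\circ=\beta(t)$. Then $B=0$, and (15) gives $\|\theta_t\|_2\lesssim m_n$.

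In Step 2, take $v^\circ=b(t)$. By (2) and the Lipschitz continuity of $F$ and $D$, we have $\|B\|_2\le C\|\theta_t\|_2$. Thus $\|\eta_t\|_2\lesssim m_n$. Both $\hat\beta$ and $\hat b$ are $O(s)$-sparse.

In Step 3, any target $u^\circ$ has $\|B\|_2\lesssim\|\Lambda_t-x^Tu^\circ\|_{L_2}$. For (a), take $u^\circ=u(t)$, which makes this norm $O(m_n)$. For (b), take
$$u^\circ=G(e_0(t))\hat b+g(e_0(t))e_0'(t)\theta_t .$$
This vector is $O(s)$-sparse and bounded in norm. By (4), (9), (10) and sub-Gaussian fourth moment bounds, $\|\Lambda_t-x^Tu^\circ\|_{L_2}\lesssim m_n^2$.

Let $\varrho=m_n$ in case (a) and $\varrho=r_n+m_n^2$ in case (b). By (15), $\|x^T\hat u-\Lambda_t\|_{L_2}\lesssim\varrho$. If $|x^T\eta_t|\le1/(16M)$, then $|\Delta_t|\le16M|x^T\hat u-\Lambda_t|$. Otherwise, $|\Delta_t|\le1\le(16Mx^T\eta_t)^2$. Therefore, at every grid level,
$$\|\Delta_t\|_{L_2}\lesssim\varrho .$$

*Interpolation.* Sorting is a contraction in every $\ell_j$ norm, and $F(\cdot|x)$ is monotone. Hence $\chi_k=|\pi_k-F(v_k|x)|$ satisfies
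$$\mathrm E_x\sum_k\chi_k^2\lesssim K\varrho^2 .$$
The true expectiles on the grid are ordered and have spacings $O(m_n)$. By the same contraction, the gaps $d_k=v_{k+1}-v_k$ satisfy
$$\mathrm E_x\sum_kd_k^j\lesssim Km_n^j\lesssim m_n^{j-1},\qquad j=2,3 .$$

On $[v_k,v_{k+1}]$, the error $|\hat F-F|$ is at most $\chi_k+\chi_{k+1}+Md_k$. In case (b), the last term can be replaced by $Md_k^2$. Integration and the Cauchy–Schwarz inequality bound the total contribution by a constant times
$$(m_nK\varrho^2)^{1/2}+m_n\quad\text{in case (a)},\qquad (m_nK\varrho^2)^{1/2}+m_n^2\quad\text{in case (b)}.$$
Each is $O(\varrho)$ in its case.

The part of the integration range to the left of $v_1$ has length at most $|x^T\theta_{-t_0}|$. There the error is at most $\chi_1+M|x^T\theta_{-t_0}|$. Its contribution is $O(m_nK^{1/2}\varrho+m_n^2)=O(\varrho)$. The right end is treated in the same way. This proves (a) and (b).

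*Lower bound.* Let $x$ consist of an intercept and independent random signs, and let $y=x^T\mu+\varepsilon$ with standard normal $\varepsilon$. By Massart (2007, Lemma 4.10), there are at least $\exp(c_1s\log p)$ slope vectors with $s-1$ nonzero entries, norm $w=c_2r_n$, and mutual distances at least $w/2$. The pairwise Kullback–Leibler divergences of the samples are at most $6nw^2$.

Take two such vectors $\mu$ and $\tilde\mu$. On the event
$$E=\{\max(|x^T\mu|,|x^T\tilde\mu|)\le e_0(t_0)/2\},$$
both integration ranges contain $[-e_0(t_0)/2,e_0(t_0)/2]$. The two losses of any estimate therefore sum to at least a constant times $\mathrm E\{|x^T(\mu-\tilde\mu)|I(E)\}$. By Khintchine's inequality, the Cauchy–Schwarz inequality and $P(E^c)\lesssim w^2$, this is at least a constant times $w$. For small $c_2$, Fano's inequality proves (c). □
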